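# A nearly sharp lower bound for deterministic span methods with bounded storage in nonsmooth nonconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines, up to an arbitrarily small power, the cost of storing few vectors when minimizing a nonconvex Lipschitz function with exact values and subgradients. We consider deterministic methods that store $r$ vectors and form new ones as linear combinations of these and the latest subgradient. Scalar storage and computation are unrestricted. The objectives are positively homogeneous about their minimizer in $\mathbb R^N$, smooth elsewhere, and have condition number $\kappa$. With $N$ stored vectors the minimizer is found in $N+1$ evaluations. With one vector the distance to it is halved in $O(\kappa^2)$ evaluations. We prove that every method with $r$ vectors needs $\kappa^{2-\delta}$ evaluations to halve this distance, provided that $N$ and $\kappa$ are at least $(r+\log\kappa)^{C/\delta}$. The same bound holds for finding a first descent step at a kink. Kiwiel's aggregate subgradient method does this in $O(\kappa^2)$ evaluations, and so is nearly optimal for that task among these methods.

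**Mathematics Subject Classification:** Primary 90C60, Secondary 65K05, 90C26.

**Keywords:** Nonsmooth optimization, bundle methods, subgradient aggregation, limited memory, oracle complexity, lower bounds.

## 1. Introduction

This paper gives a lower bound on the work of minimization methods that keep only a few vectors. The aggregate subgradient method of Kiwiel [8,9] replaces old subgradients by one convex combination of them, and lets the user exchange storage for speed. We ask how much speed must be lost in the nonconvex case, and whether better rules for aggregation or for choosing trial points could avoid the loss.

We study methods that store $r$ vectors and obtain all new vectors by linear combination of these and the latest subgradient. Let $H(N,\kappa)$ be the class of functions
$$f(x)=h(x-\hat x),\qquad \hat x\in\mathbb R^N,\quad |\hat x|=1,$$
where $h$ is positively homogeneous of degree one, infinitely differentiable outside the origin, and satisfies
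$$h(u)\ge |u|,\qquad |\nabla h(u)|\le\kappa\qquad\text{for }u\ne0. \tag{1.1}$$
These functions need not be convex, but their only stationary point is the minimizer $\hat x$. All methods start at the origin. Storing $N$ vectors, one finds $\hat x$ in $N+1$ evaluations. Storing one vector, one halves the distance to $\hat x$ in $O(\kappa^2)$ evaluations. We prove the following.

(i) If $\min\{N,\kappa\}\ge(r+\log\kappa)^{C/\delta}$, then every deterministic method with $r$ vectors needs $\kappa^{2-\delta}$ evaluations to halve the distance. For fixed $r$ and $\delta$, this holds in a dimension polylogarithmic in $\kappa$, where full storage needs only polylogarithmically many evaluations.

(ii) Under the same assumptions, $\kappa^{2-\delta}$ evaluations may be needed to find any point with a lower value than a given kink. The method of [9] makes its first serious step on these problems within $O(\kappa^2)$ evaluations.

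(iii) If $\kappa$ is unrestricted, then $2^{\Omega(N/r)}$ evaluations may be needed for $r\le N/12$.

Woodworth and Srebro [17] posed the question of memory against oracle calls for convex functions. Lower bounds polynomial in $N$ were proved in [4,13] and strengthened in [14]. On the positive side, [11] proves linear convergence of bundle methods with periodic aggregation for piecewise smooth convex functions.

The closest result to ours is due to Blanchard [3]. He shows that finding a point in a convex set of inradius $\varepsilon$ with nearly linear memory takes nearly $\varepsilon^{-2}$ calls to a separation oracle; see also [18]. His algorithms are more general than ours, since they may use their bits in any way. His oracle, however, changes with time, and may answer the same query differently on two occasions. It is therefore not the subgradient mapping of any function.

This distinction matters when storage is limited. With a fixed function, a method can recover a discarded subgradient by evaluating again at a suitable point, so that the function serves as its memory. This obstacle is discussed in [3, Section 3.1]. Our main contribution is an oracle that never changes an answer, and yet gives only a few different answers near *every* subspace of small dimension. We know of no earlier bound of type (i) for the exact gradient of a fixed function.

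Several ingredients are borrowed. The use of layers with geometrically varying tolerances follows [3], which builds on [13]. The counting of nested time intervals is familiar from pebble games [10]. The schedule by which our oracle retires its vectors is the binary counter of [2]. Prescribing gradients by small local changes of a function is a standard device for resisting oracles; see [7].

The results do not cover convex objectives, methods that leave the span of their stored vectors, or methods with an unlimited supply of random bits. A limited supply is covered.

Section 2 describes the methods and the oracle. The lower bounds are proved in Section 3, and Section 4 contains our conclusions. Assertion (iii) is proved in the Appendix.

Throughout, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean scalar product and norm, $\partial f$ is Clarke's subdifferential, and logarithms are binary. The letters $c,c_1,c_2,c_3,C,n_0$ denote positive absolute constants. We use the fact that the unit sphere of $\mathbb R^m$ has an $\eta$-net of at most $(1+2/\eta)^m$ points. For $f\in H(N,\kappa)$, an evaluation at $x$ returns $f(x)$ and $g_f(x)=\nabla f(x)$, with $g_f(\hat x)=0$. Euler's identity gives
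$$\langle g_f(x),x-\hat x\rangle=f(x)\quad\text{for all }x. \tag{1.2}$$

## 2. The methods and the oracle

We first specify the methods to which the bounds apply.

**Definition 2.1.** A *method with storage $r$* generates trial points $y^1,y^2,\dots$ and linear subspaces $V^0=\{0\},V^1,\dots$ such that
$$\dim V^k\le r,\qquad y^k\in V^{k-1},\qquad V^k\subset V^{k-1}+\operatorname{span}\{g_f(y^k)\}. \tag{2.1}$$
Each choice may be an arbitrary deterministic function of all values and subgradients received so far.

Here $V^k$ is the span of the stored vectors. The coefficients of the linear combinations may depend on the whole history, and may be computed in exact arithmetic. Every evaluation, including those within line searches, counts as a trial point, and so does the final output.

Algorithm 2.1 of [9], with at most $J$ subgradients in its bundle, has storage $J+3$. The definition also covers conjugate subgradient and momentum methods. It covers limited memory quasi-Newton and bundle methods [6,12] whose initial matrices are multiples of the identity. A randomized method that uses $b$ random bits is a family of $2^b$ methods in the above sense.

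The two extremes of storage are handled by known iterations, due in substance to Polyak [16] and to Charisopoulos and Davis [5].

**Proposition 2.2.** *On $H(N,\kappa)$, there is a method with storage $1$ for which $|y^{k+1}-\hat x|^2\le(1-\kappa^{-2})^k$. There is a method with storage $N$ for which $y^k=\hat x$ for some $k\le N+1$.*

**Proof.** Write $g^k=g_f(y^k)$, and stop if $y^k=\hat x$. For $y^{k+1}=y^k-f(y^k)g^k/|g^k|^2$, relations (1.1) and (1.2) give
$$|y^{k+1}-\hat x|^2=|y^k-\hat x|^2-f(y^k)^2/|g^k|^2\le(1-\kappa^{-2})|y^k-\hat x|^2.$$

By (1.2), the numbers $\langle g^j,\hat x\rangle$ are known. Hence the second method can take for $y^{k+1}$ the projection of $\hat x$ on $\operatorname{span}\{g^1,\dots,g^k\}$. If $y^{k+1}\ne\hat x$, then $\langle g^{k+1},y^{k+1}-\hat x\rangle>0$, so $g^{k+1}$ lies outside this span. The span can grow at most $N$ times. □

We shall answer the requests of a method one at a time, and construct the objective afterwards. The next lemma shows that Euler's identity is the only compatibility condition we need.

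**Lemma 2.3.** *Let $\varphi$ be a norm on $\mathbb R^N$, infinitely differentiable outside the origin, with $\varphi\ge2|\cdot|$ and $|\nabla\varphi|\le G$. Let $u^1,\dots,u^M$ be distinct unit vectors, and let $g^1,\dots,g^M$ satisfy $|g^i|\le G$ and $\langle g^i,u^i\rangle=\varphi(u^i)$. Then there is a positively homogeneous $h$, infinitely differentiable outside the origin, which satisfies (1.1) with $\kappa=7G$ and*
$$h(u^i)=\varphi(u^i),\qquad\nabla h(u^i)=g^i\qquad\text{for all }i.$$

**Proof.** Put $v^i=g^i-\nabla\varphi(u^i)$. Then $|v^i|\le2G$ and $\langle v^i,u^i\rangle=0$. Take a smooth $\chi\colon\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac14]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le2$. Choose $0<\rho\le1/(2G)$ so that the closed balls of radius $\rho$ about the $u^i$ are disjoint. Set $h(0)=0$ and
$$h(u)=\varphi(u)+\sum_i\chi\Big(\rho^{-1}\big|u/|u|-u^i\big|\Big)\langle v^i,u\rangle\quad\text{for }u\ne0.$$
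The terms of the sum have disjoint supports in $\mathbb R^N\setminus\{0\}$. On the $i$th support we have $|\langle v^i,u\rangle|\le2G\rho|u|\le|u|$, and the cut-off factor has a gradient of norm at most $2/(\rho|u|)$. Thus $h(u)\ge|u|$ and $|\nabla h|\le G+2G+4G$. Near $u^i$ we have $h=\varphi+\langle v^i,\cdot\rangle$, which gives the remaining assertions. □

We now prepare the oracle. Fix integers $n\ge n_0$, $1\le D\le n$, $r\ge1$ and $b\ge0$, where $n_0$ is sufficiently large. Put
$$\tau=\frac1{4\sqrt n},\qquad\lambda=\frac{72}\tau,\qquad m=\lceil2(r+1)\log n\rceil,\qquad\ell=b+\lceil D\log n\rceil. \tag{2.2}$$

**Lemma 2.4.** *Let $s=\lfloor c_1n/\log n\rfloor$, where $c_1\le1$ is sufficiently small. There are unit vectors $e_*$ and $e_{qj}$ in $\mathbb R^n$, where $1\le q\le D$ and $1\le j\le n^2$, with the following properties.*

(a) *A linear combination of at most $s$ of these vectors with coefficient vector $\xi$ has norm between $\frac12|\xi|$ and $\frac32|\xi|$.*

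(b) *For every $q$ and every unit vector $z$, at least $n^2/8$ indices $j$ satisfy $|\langle e_{qj},z\rangle|\ge\tau$.*

**Proof.** Let all coordinates be independent and equal to $\pm n^{-1/2}$ with equal probabilities. There are at most $2n^3$ vectors. The restricted isometry theorem for such random matrices [1, Theorem 5.2] states that (a) holds with probability at least $1-2e^{-c_2n}$.

For a fixed unit vector $z$, the variable $n\langle e_{qj},z\rangle^2$ has mean $1$ and second moment at most $3$. By the Paley–Zygmund inequality, $|\langle e_{qj},z\rangle|\ge2\tau$ with probability at least $3/16$. By Hoeffding's inequality, for a fixed $q$ this occurs for fewer than $n^2/8$ indices with probability at most $e^{-n^2/128}$. Applying this to all $q$ and all points of a $\tau$-net shows that (b) fails with probability at most $n(1+8\sqrt n)^ne^{-n^2/128}$. For large $n$ the two failure probabilities sum to less than one. □

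We say that a set $P\subset\{1,\dots,n^2\}$ *detects* a unit vector $z$ at level $q$ if $|\langle e_{qj},z\rangle|\ge\tau/2$ for some $j\in P$.

**Lemma 2.5.** *Let $z^1,\dots,z^i$ be unit vectors in $\mathbb R^n$, with $i<2^\ell$. For each $q$ there is a set $P$ with at most $12\ell m$ elements that detects, at level $q$, every unit vector lying within $\tau/8$ of the span of at most $m$ of the vectors $z^1,\dots,z^i$.*

**Proof.** There are at most $2^{\ell m}$ nonzero spans to consider. The unit sphere of each has a $\tau/4$-net with at most $(1+32\sqrt n)^m\le n^m$ points. Since $n\le2^\ell$, there are at most $4^{\ell m}$ net points in all.

Draw $12\ell m$ indices independently and uniformly. By Lemma 2.4(b), a given net point $z'$ satisfies $|\langle e_{qj},z'\rangle|<\tau$ for all drawn $j$ with probability at most $(7/8)^{12\ell m}<4^{-\ell m}$. Hence some draw avoids this event for all net points. A unit vector within $\tau/8$ of one of the spans is within $\tau/4$ of its unit sphere, and so within $\tau/2$ of a net point. It is therefore detected. □

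Let $N\ge nD$. Split $u\in\mathbb R^N$ into blocks $u_1,\dots,u_D\in\mathbb R^n$ and a remainder $u_0$. Define
$$\varphi(u)=2\Big(|u_0|^2+\sum_{q=1}^D\lambda^{2(D-q)}|u_q|^2\Big)^{1/2}.$$
Let $a_{qj}$ be the vector whose blocks $1,\dots,q$ all equal $e_{qj}$ and whose other entries vanish. Let $\hat x$ be the vector whose block $D$ equals $e_*$ and whose other entries vanish.

The following procedure answers requests $u$ with $u_0=0$. It will be used for fewer than $2^\ell$ requests.

### 2.6. Oracle

*Step 0: Initialization.* Set the record counter $i=0$.

*Step 1: Repeated requests.* Receive $u$. If $u=0$, return the value $0$ and the vector $0$. If $u$ is a positive multiple of an earlier nonzero request, return $\varphi(u)$ and the earlier vector, and give $u$ the record and label of that request. In both cases repeat Step 1.

*Step 2: Recording.* Increase $i$ by one. Let the *level* $q$ of record $i$ be the least index that maximizes $\lambda^{-q}|u_q|$, and put $z^i=u_q/|u_q|$. For each $p=1,\dots,D$, choose a set $P(p,i)$ by applying Lemma 2.5 to $z^1,\dots,z^i$ at level $p$.

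*Step 3: Selection.* Let
$$A(i)=\{2^\nu\lfloor i/2^\nu\rfloor:\ 0\le\nu<\ell\}\setminus\{0\}.$$
Find the least $i'\in A(i)$ such that $P(q,i')$ detects $z^i$ at level $q$. Choose $j\in P(q,i')$ with $|\langle e_{qj},z^i\rangle|\ge\tau/2$. Give the record and the request the *label* $(q,j)$.

*Step 4: Answer.* Return the value $\varphi(u)$ and the vector
$$g=\frac{\varphi(u)}{\langle a_{qj},u\rangle}\,a_{qj}, \tag{2.3}$$
and go to Step 1.

We first check that the procedure is well defined. Step 3 succeeds because $i\in A(i)$ and $P(q,i)$ detects $z^i$. A request of level $q$ satisfies
$$|u_p|\le\lambda^{p-q}|u_q|\quad\text{for }p=1,\dots,D. \tag{2.4}$$
Hence
$$|\langle a_{qj},u\rangle|\ge\Big(\frac\tau2-\frac1{\lambda-1}\Big)|u_q|\ge\frac\tau4|u_q|.$$
Since $\varphi(u)\le2\sqrt D\lambda^{D-1}|u_q|$ and $|a_{qj}|\le\sqrt D$, every answer satisfies
$$\langle g,u\rangle=\varphi(u),\qquad|g|\le8D\lambda^{D-1}/\tau=D\lambda^D/9. \tag{2.5}$$

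Step 3 is a compromise between two simpler rules, each of which a method could exploit. If the newest set were always used, requests made in one plane at different times would receive many different answers. The method could later recover all of them while storing only that plane. If the oldest detecting set among all sets were used, the method could build a plane along which the sets stop detecting one after another, with the same effect. The set $A(i)$ is small enough to prevent the second strategy, and its members are retained long enough to prevent the first.

## 3. Rate of convergence

In this section we show that a method with small storage makes very slow progress against Oracle 2.6. We begin with a bound on the number of nearly independent vectors close to a subspace.

**Lemma 3.1.** *Let $Y\subset\mathbb R^n$ be a subspace of dimension at most $r+1$. Suppose that each of $M$ unit vectors lies within $\tau/24$ of $Y$, and at a distance greater than $\tau/8$ from the span of its predecessors. Then $M\le m$.*

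**Proof.** Put $R=r+1$. We may assume $M\ge2R$. The vectors are independent, so $M\le n$. Let $\sigma_1\ge\dots\ge\sigma_M$ be the singular values of the matrix they form. Their product exceeds $(\tau/8)^M$, and $\sigma_1\le\sqrt n$.

By the Eckart–Young theorem, $\sum_{i>R}\sigma_i^2\le M(\tau/24)^2$. Thus the geometric mean of $\sigma_{R+1},\dots,\sigma_M$ is at most $\sqrt2\,\tau/24<\tau/16$. It follows that
$$(\tau/8)^M<n^{R/2}(\tau/16)^{M-R}.$$
This gives $2^M<(64n)^R\le n^{2R}$. □

The following lemma is the key property of the oracle. It holds for all subspaces at once, including those chosen after the answers have been given.

**Lemma 3.2.** *Let $Y\subset\mathbb R^n$ be a subspace of dimension at most $r+1$, and fix a level $p$. The records $i$ of level $p$ with $\operatorname{dist}(z^i,Y)\le\tau/24$ carry at most $24\ell^2m^2$ distinct labels.*

**Proof.** Go through these records in increasing order. Call $i$ *novel* if $z^i$ is farther than $\tau/8$ from the span of the vectors of the earlier novel records. By Lemma 3.1 there are at most $m$ novel records.

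Consider any of our records $i$, and let $i_0\le i$ be the last novel record up to $i$. Then $z^i$ lies within $\tau/8$ of the span of at most $m$ of the vectors $z^1,\dots,z^{i_0}$. Hence $P(p,t)$ detects $z^i$ whenever $i_0\le t\le i$. Let $i_1$ be the least element of $A(i)$ with $i_1\ge i_0$. The index $i'$ selected at Step 3 then satisfies either $i'<i_0$ or $i'=i_1$.

In the first case, write $i'=2^\nu\lfloor i/2^\nu\rfloor$. Since $i'<i_0\le i$, we have $i'=2^\nu\lfloor i_0/2^\nu\rfloor$.

In the second case, let $2^\nu$ be the largest power of two dividing $i_1$. The elements of $A(i)\cup\{0\}$ are obtained from $i$ by replacing final binary digits with zeros, so $i_1-2^\nu$ is one of them. By the choice of $i_1$ we have $i_1-2^\nu<i_0\le i_1$. Hence $i'=2^\nu\lceil i_0/2^\nu\rceil$.

In both cases $0\le\nu<\ell$, so each novel record accounts for at most $2\ell$ values of $i'$. All the labels therefore come from at most $2\ell m$ sets $P(p,i')$, each with at most $12\ell m$ elements. □

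We now bring in the storage restriction. Consider successive requests $u^1,\dots,u^T$. Put $a^k=a_{qj}$ if $u^k$ has label $(q,j)$, and $a^k=0$ if $u^k=0$. We call the sequence a *run* if there are subspaces $W^k$ such that
$$\dim W^k\le r+1,\qquad u^k\in W^{k-1},\qquad W^k\subset W^{k-1}+\operatorname{span}\{a^k\}. \tag{3.1}$$
Other requests may have been made before the run. For an interval $I$ of consecutive steps of a run, let $L_q(I)$ be the number of distinct labels of level at least $q$ that occur in $I$. Put
$$B=24D\ell^2m^2.$$

**Lemma 3.3.** *Let $2\le q\le D$. If an interval $I$ of a run satisfies $L_q(I)\ge B$, then $L_{q-1}(I)\ge s$.*

**Proof.** Suppose that $L_{q-1}(I)<s$. Let $Z=\operatorname{span}\{a^k:k\in I\}$, and write $v\in Z$ as a combination of the vectors $a_{pj}$ whose labels occur in $I$. Let $\xi$ collect the coefficients with $p\ge q-1$. The block $v_{q-1}$ is a combination of fewer than $s$ vectors $e_{pj}$ with coefficient vector $\xi$. Each later block is obtained by omitting some of its terms. Lemma 2.4(a) gives
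$$|v_p|\le\tfrac32|\xi|\le3|v_{q-1}|\qquad\text{for }v\in Z,\ p\ge q. \tag{3.2}$$

Let $W$ be the subspace in (3.1) just before the first step of $I$. All requests in $I$ belong to $W+Z$. Choose a linear map $Q\colon W\to Z$ such that $(Qw)_{q-1}$ is the orthogonal projection of $w_{q-1}$ on $\{v_{q-1}:v\in Z\}$. Every request $u$ in $I$ can be written as
$$u=(w-Qw)+v,\qquad w\in W,\quad v\in Z.$$
The two terms are orthogonal in block $q-1$, so $|v_{q-1}|\le|u_{q-1}|$.

For $p\ge q$, the subspace $Y_p=\{(w-Qw)_p:w\in W\}$ has dimension at most $r+1$. If $u$ has level $p$, then (3.2) and (2.4) yield
$$\operatorname{dist}(u_p,Y_p)\le3|u_{q-1}|\le\frac3\lambda|u_p|=\frac\tau{24}|u_p|.$$
The record of $u$ has the vector $u_p/|u_p|$, whether it was created during $I$ or earlier. By Lemma 3.2, at most $24\ell^2m^2$ labels of level $p$ occur in $I$. Summing over the at most $D-1$ levels $p\ge q$ gives $L_q(I)<B$. □

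**Lemma 3.4.** *Consider a run of length $T\le\lfloor s/B\rfloor^D$. If $k\le T$, $x\in\operatorname{span}\{a^1,\dots,a^{k-1}\}$ and $\sigma\in\mathbb R$, then*
$$|x-\sigma\hat x|\ge|\sigma|/2.$$

**Proof.** Let $q\ge2$. An interval with $L_q\ge s$ contains $\lfloor s/B\rfloor$ disjoint intervals with $L_q\ge B$: cut it after every $B$ first occurrences of labels of level at least $q$. By Lemma 3.3, each of these has $L_{q-1}\ge s$. An interval with $L_1\ge s$ has at least $s$ steps. By induction, an interval with $L_D\ge s$ has at least $s\lfloor s/B\rfloor^{D-1}\ge T$ steps.

Thus fewer than $s$ labels of level $D$ occur in the first $k-1$ steps. Block $D$ of $x-\sigma\hat x$ is a combination of the corresponding vectors $e_{Dj}$ and of $e_*$, in which $e_*$ has coefficient $-\sigma$. Lemma 2.4(a) completes the proof. □

These lemmas give a bound for all admissible values of the parameters.

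**Theorem 3.5.** *Let $n\ge n_0$, $1\le D\le n$ and $N\ge nD$, and let $\ell$ be given by (2.2). For any family of at most $2^b$ methods with storage $r$ there is one function $f\in H\big(N,(576\sqrt n)^D\big)$ on which every method of the family satisfies*
$$|y^k-\hat x|\ge\tfrac12\qquad\text{for all }k\le T:=\Big\lfloor\frac{c\,n}{Dr^2\ell^2\log^3n}\Big\rfloor^D. \tag{3.3}$$

**Proof.** For a sufficiently small $c$ we have $T\le\lfloor s/B\rfloor^D<n^D$. Simulate the methods one after another for $T$ steps each, without reinitializing the oracle. Answer a trial point $y$ by submitting the request $u=y-\hat x$. There are fewer than $2^bn^D\le2^\ell$ requests. All of them have $u_0=0$, because this holds for $\hat x$ and for all answers.

By (2.1) and (2.3), the requests of each method form a run with $W^k=V^k+\operatorname{span}\{\hat x\}$. Moreover, $y^k\in\operatorname{span}\{a^1,\dots,a^{k-1}\}$. Lemma 3.4 with $\sigma=1$ gives (3.3) for the simulated points.

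By (2.5), Lemma 2.3 applies to the normalized recorded requests with $G=D\lambda^D/9$. It gives a function $h$ satisfying (1.1) with
$$\kappa=7D\lambda^D/9\le(2\lambda)^D=(576\sqrt n)^D.$$
Every simulated answer is the exact answer of $f=h(\cdot-\hat x)$. Since the methods are deterministic, they generate the simulated points when applied to $f$. □

A suitable choice of $n$ and $D$ now yields our main result.

**Theorem 3.6.** *Let $0<\delta<1$, $\kappa\ge2$, $r\ge1$ and $b\ge0$, and suppose that*
$$\min\{N,\kappa\}\ge(r+b+\log\kappa)^{C/\delta}. \tag{3.4}$$
*For any family of at most $2^b$ methods with storage $r$ there is $f\in H(N,\kappa)$ on which every method of the family satisfies*
$$f(y^k)-\min f\ge|y^k-\hat x|\ge\tfrac12\qquad\text{for all }k\le\kappa^{2-\delta}.$$

**Proof.** Put $E=r+b+\log\kappa\ge2$ and $K=E^{C/(5\delta)}$. Define
$$D=\lfloor\log\kappa/\log K\rfloor,\qquad n=\big\lfloor(\kappa^{1/D}/576)^2\big\rfloor.$$
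For large $C$ we have $1\le D\le E\le K$ and $K\le\kappa^{1/D}<K^2$. Also
$$n\ge\kappa^{2/D}/(2\cdot576^2)\ge\max\{n_0,D\}.$$
Furthermore $nD\le K^5\le N$ and $(576\sqrt n)^D\le\kappa$. Thus Theorem 3.5 applies and gives a function in $H(N,\kappa)$.

Since $D\log n\le2\log\kappa$, both $\ell$ and $\log n$ are at most $2E$. Also $\kappa^{\delta/D}\ge K^\delta=E^{C/5}$. For large $C$, therefore,
$$\frac{c\,n}{Dr^2\ell^2\log^3n}\ge\frac{c_3\,\kappa^{2/D}}{E^8}\ge2\kappa^{(2-\delta)/D}.$$
Hence $T\ge\kappa^{2-\delta}$. □

By Proposition 2.2, the exponent $2$ cannot be increased. A power of $\kappa$ remains necessary for much larger storage.

**Corollary 3.7.** *Let $0<\delta<\frac12$, let $N$ be sufficiently large in terms of $\delta$, and let $\kappa=N^D$ for an integer $1\le D\le N^{\delta/5}$. For every method with storage $r\le N^{1/2-\delta}$ there is $f\in H(N,\kappa)$ such that $|y^k-\hat x|\ge\frac12$ for all $k\le\kappa^\delta$.*

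**Proof.** Apply Theorem 3.5 with $b=0$ and $n=\lfloor N/D\rfloor$. For large $N$ we have $576\sqrt n\le N$. The fraction in (3.3) is at least a constant multiple of $N^{2\delta}/(D^4\log^5N)$, which exceeds $2N^\delta$. □

We turn to the number of null steps that precede a serious step. For $h$ and $\hat x$ as in the definition of $H(N,\kappa)$, consider the function on $\mathbb R^{N+1}$
$$F(x,\sigma)=h(x-\sigma\hat x)-\sigma/2. \tag{3.5}$$
Its evaluation returns $F(x,\sigma)$ and the subgradient
$$g_F(x,\sigma)=\big(g,\,-\langle g,\hat x\rangle-\tfrac12\big),$$
where $g=\nabla h(x-\sigma\hat x)$, or $g=0$ if $x=\sigma\hat x$. We have $F(0)=0$ and $\langle g_F(y),y\rangle=F(y)$.

Every convex combination $p$ of subgradients of $F$ satisfies $\langle p,(\hat x,1)\rangle=-\frac12$. Hence
$$1/\sqrt8\le|p|\le2\kappa. \tag{3.6}$$
In particular, no aggregate subgradient is small, and a descent method must find a point with $F<0$.

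**Theorem 3.8.** (a) *Under the assumptions of Theorem 3.6, for any family of at most $2^b$ methods with storage $r$ in $\mathbb R^{N+1}$ there is a function (3.5) on which every method of the family has $F(y^k)\ge0$ for all $k\le\kappa^{2-\delta}$.*

(b) *On every function (3.5), Algorithm 2.1 of [9], started at the origin with zero stopping tolerance and using Line Search Procedure 2.2 of [9], takes a serious step within $O(\kappa^2)$ evaluations. The constant depends only on its line search and distance measure parameters.*

(c) *A method with storage $N+1$ finds a point with $F<0$ within $N+2$ evaluations on every function (3.5).*

**Proof.** (a) Take $n$ and $D$ as in Theorem 3.6, and let $\pi(x,\sigma)=x-\sigma\hat x$. Repeat the simulation in the proof of Theorem 3.5, now submitting $\pi(y)$ for the trial point $y$. The oracle's answer determines $F(y)$ and $g_F(y)$.

Since $\pi(g_F)\in\operatorname{span}\{g,\hat x\}$, the requests of each method form a run with $W^k=\pi(V^k)+\operatorname{span}\{\hat x\}$. If $y^k=(x,\sigma)$, then $x\in\operatorname{span}\{a^1,\dots,a^{k-1}\}$. Construct $h$ by Lemma 2.3. Then Lemma 3.4 gives $F(y^k)\ge|x-\sigma\hat x|-\sigma/2\ge0$.

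(b) We use the notation of [9]. Let $p$ be the current aggregate subgradient and $\tilde\alpha$ its locality measure. Then $d=-p$, $v=-(|p|^2+\tilde\alpha)$ and $w=\frac12|p|^2+\tilde\alpha$. A null step produces a subgradient $g$ and a locality measure $\alpha$ with
$$\langle g,p\rangle+\alpha\le m_R|v|.$$
By duality in the direction finding subproblem and the convexity of the locality measure, the next value $w^+$ satisfies, for every $\theta\in[0,1]$,
$$w^+\le\tfrac12|(1-\theta)p+\theta g|^2+(1-\theta)\tilde\alpha+\theta\alpha\le w-\theta(1-m_R)w+8\theta^2\kappa^2.$$
Initially $w=1/8$, so the choice $\theta=(1-m_R)w/(16\kappa^2)$ is always admissible. It gives
$$w^+\le w-(1-m_R)^2w^2/(32\kappa^2),$$
which is estimate (3.2) of [9] with an explicit constant. Thus each null step increases $1/w$ by at least $(1-m_R)^2/(32\kappa^2)$. By (3.6), $1/w\le16$. Hence at most $512\kappa^2/(1-m_R)^2$ null steps precede the first serious step.

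It remains to bound the length of a line search from the origin. If $F(d)\le m_Lv$, the first stepsize $t=1$ is accepted as serious. Otherwise $F(td)=tF(d)>m_Ltv$ for all $t>0$, so each new stepsize is at most $0.9$ times the previous one. The linearization error at the origin vanishes, so $\alpha=\gamma t^2|d|^2\le\gamma t^2|v|$, while $\langle g_F(td),d\rangle=F(d)$. The null step test is therefore satisfied as soon as $t<\bar t$ and $\gamma t^2\le m_R-m_L$. This takes a bounded number of trials.

(c) Let $-y^{k+1}$ be the point of least norm in the affine hull of $g_F(y^1),\dots,g_F(y^k)$. This hull lies in the hyperplane $\langle\cdot,(\hat x,1)\rangle=-\frac12$, so $y^{k+1}\ne0$. All its elements $g$ satisfy $\langle g,y^{k+1}\rangle=-|y^{k+1}|^2<0$. If $F(y^{k+1})\ge0$, the new subgradient therefore lies outside the hull. The dimension of the hull can increase at most $N$ times. □

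## 4. Conclusions

We have shown that, in the nonconvex case, the slow worst-case behaviour of subgradient aggregation is shared by all deterministic span methods with small storage. Under condition (3.4), no choice of aggregation weights, locality measures, resets or line searches improves the exponent $2$ by more than $\delta$. This remains true if the method keeps every scalar it has computed and re-evaluates old points at will. On the same problems, a method that stores all its subgradients needs only about $N$ evaluations.

The hard function is built for a given family of methods, and it differs from an ellipsoidal norm only in narrow cones. As with the classical bounds for span methods [15], the restriction to linear combinations is essential to the proof. We have not settled the corresponding questions for convex functions or for unlimited randomization. For storage between about $\sqrt N$ and $N$ we have only the bound in the Appendix, which gives no control of $\kappa$.

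## Appendix

If the condition number is unrestricted, a simpler oracle gives a superpolynomial bound whenever $r=o(N/\log N)$.

**Theorem A.1.** *Let $N\ge r+3$. For every method with storage $r$ there are $\kappa<\infty$ and $f\in H(N,\kappa)$ such that*
$$|y^k-\hat x|\ge\tfrac12\qquad\text{for all }k\le T:=2^{\lfloor(N-r-3)/(3r+5)\rfloor}.$$

**Proof.** Take a basis $a_1,\dots,a_N$ with $\langle a_i,a_j\rangle=1/(i+j)$. This Cauchy matrix is positive definite and all its minors are nonzero. Append to it the column $(\langle a_i,\hat x\rangle)_{i=1}^N$. Each new minor is a nonzero linear function of $\hat x$. Hence we can choose a unit vector $\hat x$ for which all minors of the enlarged matrix are nonzero and
$$\operatorname{dist}\big(\hat x,\operatorname{span}\{a_1,\dots,a_{N-1}\}\big)>\tfrac12.$$

Simulate $T$ steps. Give $u=y-\hat x\ne0$ the label $j$, where $j$ is the least index with $\langle a_j,u\rangle\ne0$. Answer with the value $2|u|$ and the vector $2|u|a_j/\langle a_j,u\rangle$. Answer $u=0$ with zeros. By Lemma 2.3, these answers come from a function in $H(N,\kappa)$ for some $\kappa$. It suffices to show that the label $N$ does not occur.

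For $j\ge r+2$, call an interval of steps *$j$-full* if it contains all but at most $r+1$ of the labels $1,\dots,j$. Such an interval is nonempty.

We claim that an interval with exactly $r+2$ distinct labels greater than $j$ is $j$-full. Choose one request $u$ for each of these labels. The chosen requests are linearly independent and orthogonal to $a_1,\dots,a_j$. They lie in $W+Z$, where $W$ is spanned by $\hat x$ and the vectors stored before the interval, and $Z$ is spanned by the vectors $a_i$ whose labels occur in it. Since $\dim W\le r+1$, some nonzero element of $Z$ is orthogonal to $a_1,\dots,a_j$. As all minors are nonzero, more than $j$ labels occur in the interval. At least $j-r-1$ of them are at most $j$, which proves the claim.

A $(j+3r+5)$-full interval contains at least $2r+4$ distinct labels greater than $j$. By the claim, it contains two disjoint $j$-full intervals. By induction, an $(N-1)$-full interval has at least $T$ steps.

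Suppose that the label $N$ first occurs at step $k$. Then $y^k-\hat x$ is orthogonal to $a_1,\dots,a_{N-1}$, and $y^k$ is a combination of the vectors whose labels occurred earlier. Since all minors of the enlarged matrix are nonzero, all the labels $1,\dots,N-1$ must have occurred. The first $k-1$ steps are thus $(N-1)$-full, and $k>T$. □
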